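# Asymptotically Sharp Stabilizing Horizons for Networked MPC of Linear Systems with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous time model predictive control without terminal conditions, exponential controllability with overshoot $C$ and decay rate $\mu$ is known to ensure stability for prediction horizons $T$ of order $C\ln C/\mu$. The condition is the same for short and for time varying control horizons. We determine how far it can be improved for linear systems with closed convex constraints whose running cost is the $p$-th power of a norm, $p>1$. Let $c=1+p(C^{1/p}-1)$, so that $c=2\sqrt C-1$ for quadratic costs, and let $C\ge2$ and $\mu\delta\le1$. For control horizons in $[\delta,T/2]$, the worst case stabilizing horizon over all such problems, of any dimension, is
$$\mu T=c\ln c+(c-1)\ln\tfrac1{\mu\delta}+O(c),$$
where the implied constant depends only on $p$. For control horizons in $[\delta,T-\delta]$ the first term becomes $c\ln C$, which is $p$ times as large as $C\to\infty$. The lower bounds come from finite dimensional systems with nonpolyhedral conic constraints.

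## I. Introduction

When a controller reaches its plant through a network, delays and lost packets decide how long each transmitted input stays in use. Model predictive control (MPC) copes well with this, because every optimization yields an input for the whole prediction horizon $T$. The length of the part that is applied, the control horizon, then changes from step to step.

For continuous time schemes without terminal constraints or costs, Grüne, Pannek and Worthmann [1] showed that the stability condition of Reble and Allgöwer [2] for one short control horizon $\delta$ covers all sequences of control horizons in $[\delta,T-\delta]$. The condition rests on exponential controllability, and it requires a horizon of order $C\ln C$ in the overshoot $C$. Its discrete time counterpart is tight among nonlinear systems for control horizon one [3, Theorem 5.3]; see also [4, Remark 4.3]. Later refinements use a growth condition or a bound on the value function [5], [6].

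Linear systems have been treated with constraints in [7], [8] and without constraints in [9]. Worst case bounds for unconstrained finite horizon regulators over norm bounded plants are computed in [10]. None of these works determines the worst case horizon of linear MPC in terms of $C$.

The goal of this paper is to find that horizon. For quadratic costs and convex constraints its order is $\sqrt C\ln C$, and we identify the leading coefficient both for large overshoot and for fast sampling. The equivalence of short and time varying control horizons does not survive the improvement. As $C\to\infty$, tolerating all of $[\delta,T-\delta]$ takes twice the prediction horizon needed for $[\delta,T/2]$.

The upper bounds compare an optimal trajectory with its convex combinations with other trajectories. Convex combinations are used for feasibility questions in [8], and the square root is reminiscent of the decay estimates for band matrices in [11]. We also sum the defects in the Lyapunov inequality over several steps, an idea used for online tests in [12]. The examples follow [3] in building a system around prescribed costs. We make them linear by passing to moments, a standard device in optimal control, cf. [13].

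Section II fixes the setting and Section III recalls the known condition. Section IV contains the results and proves the upper bounds. Section V constructs the examples which prove the lower bounds.

## II. Problem setting

We consider systems of arbitrary finite dimension,
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in X,\quad u(t)\in U,$$
where $X$ and $U$ are closed convex sets containing the origin. For a fixed $p>1$ and some norm, the running cost is
$$\ell(x,u)=\|(x,u)\|^p,\qquad \ell^\star(x):=\min_{u\in U}\ell(x,u).$$
The case $p=2$ includes $\ell=x^\top Qx+u^\top Ru$ with positive definite $Q$ and $R$.

A control in $L^p_{\rm loc}$ is admissible if the constraints hold. The function $t\mapsto\|(x(t),u(t))\|$ is called the *profile* of a trajectory. For $T\in(0,\infty]$, let $V_T(x)$ be the infimum of $\int_0^T\ell\,dt$ over the admissible trajectories starting in $x$. For finite $T$ it is attained whenever such a trajectory exists, by convexity and coercivity.

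Given control horizons $\delta_i\in(0,T)$, put $\sigma_0=0$ and $\sigma_{i+1}=\sigma_i+\delta_i$. MPC computes any minimizer for $V_T(x(\sigma_i))$ and applies it on $[\sigma_i,\sigma_{i+1})$. This is the nominal closed loop of a prediction consistent networked scheme [1]. Its cost on $[0,\infty)$ is denoted by $J^{\rm MPC}_\infty(x_0)$.

## III. Recap

The controllability condition of [1], [2] is the following.

**Assumption 1.** There are $C\ge1$ and $\mu>0$ such that every $x_0\in X$ has an admissible trajectory with $\ell(x(t),u(t))\le Ce^{-\mu t}\ell^\star(x_0)$ for all $t\ge0$.

The next result also holds for nonlinear systems. We use it only for comparison.

**Theorem 2** ([1], [2]). *Let Assumption 1 hold, $0<\delta\le T/2$ and $g(t)=(e^{\mu t}-1)^{1/C}$. If*
$$\alpha_{T,\delta}=1-\frac{g(\delta)}{g(T)-g(\delta)}\cdot\frac{g(T-\delta)}{g(T)-g(T-\delta)}>0,$$
*then the closed loop is asymptotically stable for all $(\delta_i)\subset[\delta,T-\delta]$, and $J_\infty^{\rm MPC}\le V_\infty/\alpha_{T,\delta}$.*

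The condition is equivalent to $g(T)-g(T-\delta)>g(\delta)$. The left hand side is convex in $T$ and equals $g(\delta)$ at $T=\delta$. For $\mu\delta\le1$ and $\mu T\ge2$, the two sides agree up to absolute factors with $\mu\delta e^{\mu T/C}/C$ and $(\mu\delta)^{1/C}$. So the condition holds beyond a threshold
$$\mu T=C\ln C+(C-1)\ln\tfrac1{\mu\delta}+O(C).\tag{1}$$
We compare this with the horizons that are really needed.

**Definition 3.** Let $\mathcal P$ be the class of all problems from Section II which satisfy Assumption 1, for given $p$, $C$ and $\mu$. Let $T_{\rm short}$ be the infimum of all $T_0\ge2\delta$ such that the closed loop is asymptotically stable for every $T>T_0$, every problem in $\mathcal P$ and every $(\delta_i)\subset[\delta,T/2]$. Define $T_{\rm all}$ in the same way with $(\delta_i)\subset[\delta,T-\delta]$.

## IV. Results

We write
$$M=C^{1/p},\qquad c=1+p(M-1),\qquad \beta=e^{-\mu T/c}(\mu\delta)^{1/c-1},\qquad K=64p^2\big(1+2\ln(8p)\big).$$
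Note that $1+\ln C\le c\le C$. In all proofs time is rescaled so that $\mu=1$.

The first step shows that the value functions converge at the rate $\mu/c$ rather than $\mu/C$.

**Proposition 4.** *For every problem in $\mathcal P$, every $x\in X$ and $0<S<T$,*
$$V_T(x)-V_S(x)\le ep\left(\frac{e^{-\mu S}-e^{-\mu T}}{1-e^{-\mu S}}\right)^{1/c}V_T(x).$$

*Proof.* We may assume $V_S(x)<V_T(x)$ and scale the norm so that $V_T(x)=1$. Let $h$ and $w$ be the profiles of minimizers for $V_T(x)$ and $V_S(x)$.

Let $\tilde h$ be the profile of any admissible trajectory from $x$. Convex combinations of admissible trajectories are admissible, so $\int_0^T((1-\varepsilon)h+\varepsilon\tilde h)^p\ge1$ for $\varepsilon\in[0,1]$. Differentiating at $\varepsilon=0$ gives $\int_0^Th^{p-1}\tilde h\ge1$.

Apply this to the trajectory which follows the second minimizer until time $t$ and then uses the control from Assumption 1. With
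$$G(t)=1-\int_0^th^{p-1}w\,ds,\qquad H(t)=\int_t^Te^{-s/p}h^{p-1}\,ds,$$
we obtain
$$G(t)\le Me^{t/p}w(t)H(t)\qquad\text{for almost all }t\in[0,S].\tag{2}$$

Put $E=\int_S^Th^p$. Integrating Young's inequality $ph^{p-1}w\le w^p+(p-1)h^p$ over $[0,S]$ gives
$$0<1-V_S(x)\le pG(S)-(p-1)E.\tag{3}$$
Hence $0<G(S)\le G\le1$ on $[0,S]$, and $H>0$ on $[0,S)$ by (2). Moreover,
$$E^{p-1}\le\Big(\frac p{p-1}\Big)^{p-1}G(S)^{p-1}\le e\,G(S)^{p-1}.$$

By (2) we have $G'/G\le H'/(MH)$, so $H/G^M$ is nondecreasing on $[0,S]$. Inserting $H(t)\le H(S)G(t)^M/G(S)^M$ into (2) and using $G\le1$ yields
$$G(S)^M\le Me^{t/p}w(t)H(S).$$
We take $p$-th powers, multiply by $e^{-t}$ and integrate. Since $\int_0^Sw^p\le1$, Hölder's inequality gives
$$G(S)^{pM}(1-e^{-S})\le CH(S)^p\le CE^{p-1}(e^{-S}-e^{-T}).$$
As $pM-(p-1)=c$ and $eC\le e^c$, this implies
$$G(S)^c\le e^c\,\frac{e^{-S}-e^{-T}}{1-e^{-S}}.$$
The assertion follows from (3). ∎

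For short control horizons this estimate does not show that $V_T$ decreases in every step. We therefore bound the sum of the defects instead.

**Proposition 5.** *Consider a problem in $\mathcal P$ and let $\mu\delta\le1$. Suppose that either*

1. *$(\delta_i)\subset[\delta,T/2]$ and $\Theta:=Kc\beta<1$, or*
2. *$(\delta_i)\subset[\delta,T-\delta]$ and $\Theta:=KC\beta<1$.*

*Then the closed loop is exponentially stable, and*
$$J_\infty^{\rm MPC}(x_0)\le\frac{V_T(x_0)}{1-\Theta}\le\frac{V_\infty(x_0)}{1-\Theta}\qquad\text{for all }x_0\in X.$$

*Proof.* Let $\tau=c\ln(8p)$. Since $\Theta<1$, we have $T>2\tau$. For $\tau\le S<T$, Proposition 4 and $1-e^{-S}\ge7/8$ give
$$V_T-V_S\le4pe^{-T/c}(e^{T-S}-1)^{1/c}\,V_T\le4pe^{-S/c}\,V_T\le\tfrac12V_T.\tag{4}$$
For any $S\in(0,T)$, a minimizer for $V_S$ passes a state with $\ell^\star\le V_S/S$. Using Assumption 1 at that state gives
$$V_T-V_S\le(C/S)\,V_S.\tag{5}$$
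Finally, $e^s-1\le se^s$ implies
$$e^{-T/c}(e^s-1)^{1/c}\le8p\beta s\qquad\text{for }\delta\le s\le\tau.\tag{6}$$

Write $x_i=x(\sigma_i)$ and $s_i=T-\delta_i$. Let $J_i$ be the cost incurred on $[\sigma_i,\sigma_{i+1}]$, and put
$$D_i=V_T(x_{i+1})-V_{s_i}(x_{i+1}).$$
Fix $n$. Let $L(t)$ be the running cost of the trajectory which follows the closed loop until $\sigma_n$ and then a minimizer for $V_T(x_n)$. Because $V_T(x_i)=J_i+V_{s_i}(x_{i+1})$, its total cost is
$$\mathcal J:=\int_0^{\sigma_n+T}L\,dt=V_T(x_0)+\sum_{i<n}D_i.$$

*Steps with $\delta_i<\tau$.* Here $s_i\ge\tau$. By (4), (6) and $V_T\le2V_\tau$,
$$D_i\le32p^2\beta\,\delta_iV_T(x_{i+1})\le64p^2\beta\,\delta_i\int_{\sigma_{i+1}}^{\sigma_{i+1}+\tau}L\,dt.$$
If $t$ lies in this interval of integration, then $[\sigma_i,\sigma_{i+1}]\subset[t-2\tau,t]$. The corresponding $\delta_i$ therefore add up to at most $2\tau$. So these steps contribute at most $128p^2\tau\beta\,\mathcal J$ in total.

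*Steps with $\delta_i\ge\tau$.* Now (4) gives $V_T(x_i)\le2V_{\delta_i}(x_i)\le2J_i$, and hence
$$V_{s_i}(x_{i+1})\le V_T(x_i)-V_{\delta_i}(x_i)\le8pe^{-T/c}(e^{s_i}-1)^{1/c}J_i.$$
If $s_i\ge\tau$, then (4) yields
$$D_i\le8pe^{-s_i/c}V_{s_i}(x_{i+1})\le64p^2\beta J_i.$$
The case $s_i<\tau$ occurs only under the second hypothesis. There, (5) and (6) yield $D_i\le64p^2C\beta J_i$.

Altogether $\sum_{i<n}D_i\le\Theta\mathcal J$, so $\mathcal J\le V_T(x_0)/(1-\Theta)$. Letting $n\to\infty$ proves the performance bound.

Let $\mathcal R(t)$ be the closed loop cost on $[t,\infty)$. Applying the bound from $x_i$ gives
$$(1-\Theta)\mathcal R(\sigma_i)\le V_T(x_i)\le\mathcal R(\sigma_i)-\mathcal R(\sigma_i+T).$$
Every interval of length $T$ contains an update time, so $\mathcal R(t+2T)\le\Theta\mathcal R(t)$. Furthermore $\mathcal R(0)\le C\|(x_0,0)\|^p/(1-\Theta)$. By the linear dynamics, $|x(t)|^p$ is at most a constant times the cost on $[t,t+1]$. Exponential stability follows. ∎

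Both conditions have a converse, which is proved in Section V.

**Proposition 6.** *Let $C>1$, $\mu\delta\le1$ and $T\ge2\delta$. Suppose that either*

1. *$(c-1)\beta>16$ and $d:=\delta$, or*
2. *$C\beta>2^{p+2}$, $\mu T\ge3$ and $d:=T-\delta$.*

*Then $\mathcal P$ contains a problem whose closed loop with constant control horizon $d$ has exponentially diverging solutions starting arbitrarily close to the origin. Its constraint sets are closed convex cones, and $\ell=(x^\top Qx+u^\top Ru)^{p/2}$ with positive definite $Q$ and $R$.*

Combining the two propositions gives the main result.

**Theorem 7.** *Let $p>1$, $C>1$ and $0<\mu\delta\le1$. Then*
$$c\ln\frac{c-1}{16}\ \le\ \mu T_{\rm short}-(c-1)\ln\frac1{\mu\delta}\ \le\ c\ln(Kc),$$
$$c\ln\frac{C}{2^{p+2}}-3\ \le\ \mu T_{\rm all}-(c-1)\ln\frac1{\mu\delta}\ \le\ c\ln(KC).$$
*In particular, with the other parameters fixed,*
$$T_{\rm short}\sim T_{\rm all}\sim\frac{p(C^{1/p}-1)}{\mu}\ln\frac1\delta\qquad(\delta\to0),$$
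$$T_{\rm short}\sim\frac{C^{1/p}\ln C}{\mu},\qquad T_{\rm all}\sim p\,\frac{C^{1/p}\ln C}{\mu}\qquad(C\to\infty).$$
*For $p=2$ the same statements hold for the subclass of quadratic costs.*

*Proof.* Solve the conditions of Propositions 5 and 6 for $T$. If the range of $T$ allowed in Proposition 6 is empty, the corresponding lower bound follows from $T_{\rm short},T_{\rm all}\ge2\delta$. ∎

For instance, take $p=2$, $C=10^4$ and $\mu\delta=0.1$. Theorem 2 requires $\mu T>1.15\cdot10^5$, whereas $1700<\mu T_{\rm all}<3800$. The constant $K$ has not been optimized, and for moderate $C$ Theorem 2 can give the better number.

**Remark 8.** The gain does not come from a smaller bound on $V_t/\ell^\star$. Let $\mu=1$, $C\ge2$ and $\rho>1/2$, and consider
$$\dot x_1=-\rho x_1,\qquad \dot x_2=-\tfrac12x_2+\sqrt{C-1}\,(\rho-\tfrac12)x_1,\qquad \ell=|x|^2+u^2 .$$
With $\theta=e^{-(\rho-1/2)t}$, the squared Frobenius norm of $e^{t/2}e^{tA}$ is $1+\theta^2+(C-1)(1-\theta)^2\le C$. So Assumption 1 holds. Yet $V_t(1,0)\to(C-1)(1-e^{-t})$ as $\rho\to\infty$.

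The integral of $Ce^{-\mu t}$, which [1] singles out as the decisive quantity, thus still governs the size of the value function. The horizon is governed by $C^{1/p}/\mu$.

**Remark 9.** As $p\downarrow1$ we have $c\to C$. Hence Proposition 6 also shows, for $C\ge2$, that the threshold (1) is sharp up to its $O(C)$ term when general running costs are allowed, even for linear dynamics.

## V. Examples

We now prove Proposition 6, with $\mu=1$. Its conditions involving $C$ are strict, so they persist when $C$ is decreased slightly. In this section we therefore fix $M>1$ with $M^p<C$ such that the relevant condition holds with $M^p$ in place of $C$. The numbers $c$ and $\beta$ refer to this $M$.

### A. From cost profiles to linear systems

Let $0<d<T$ and $r>1$. We prescribe a *main profile* $w$ on $\mathbb R$ with $w(t+d)=rw(t)$, and optionally a *side profile* $f$ on $[0,T]$. Both are piecewise continuous with positive finite one sided limits. At a jump they take the smaller limit.

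Put $h_\infty=w$ on $[0,T]$. If $f$ is present, then for each integer $j\ge0$ with $jd<T$ put
$$h_j=w\ \text{ on }[0,jd),\qquad h_j=r^jf(\cdot-jd)\ \text{ on }[jd,T].$$
A *route* is a pair $(j,t)$ with $t\in[0,T]$, and with $t\ge jd$ if $j$ is finite. It follows $h_j$ and *exits* at time $t$:
$$h_j^t(s)=h_j(s)\quad(s<t),\qquad h_j^t(s)=Mh_j(t)e^{-(s-t)/p}\quad(s\ge t).$$
A route is *early* if $j=0$, or if $j=\infty$ and $t\le d$.

**Lemma 10.** *Let $h$ be one of the functions $h_j$, and put $\Phi(\tilde h)=\int_0^Th^{p-1}\tilde h$. Suppose that $\Phi(h_j^t)\ge\Phi(h)$ for all routes, with strict inequality for all early routes. Then the conclusion of Proposition 6 holds for the control horizon $d$.*

*Proof. Step 1: the system.* Let $\lambda=(\ln r)/d$, and choose an integer $N$ with $\Pi:=Nd>T+d$. For an integer $n>1/d$ put
$$\gamma(t)=\Big(1,\ \big(\cos\tfrac{2\pi lt}{\Pi},\ \sin\tfrac{2\pi lt}{\Pi}\big)_{l=1}^n\Big)\in\mathbb R^{2n+1}.$$
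Then $\dot\gamma=A_0\gamma$ with a skew symmetric matrix $A_0$. For a compact interval $I$, the convex cone $\mathcal K(I)$ generated by $\gamma(I)$ is closed. The cone $\mathcal K=\mathcal K([0,\Pi])$ is invariant under $e^{tA_0}$.

Let $F_\infty(t)=e^{-\lambda t}w(t)$. Let $F_0$ be the $\Pi$-periodic function which equals $e^{-\lambda t}f(t)$ on $[0,T]$ and equals the supremum of these values on $(T,\Pi)$. Put $F_j=F_0(\cdot-jd)$. Below, $j$ runs through $0,\dots,N-1$, and $i$ runs through these indices and $\infty$. If there is no side profile, the finite indices are omitted.

Let $F_i^n$ be the Fejér mean of $F_i$ of degree $n$. The Fejér kernel is a positive approximate identity. Hence $F_i^n$ lies between the infimum and the supremum of $F_i$, converges to $F_i$ at points of continuity, and satisfies
$$\liminf_nF_i^n(t_n)\ge\min\{F_i(t-),F_i(t+)\}\qquad\text{if }t_n\to t.\tag{7}$$
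Define linear functionals by $\phi_i(\gamma(t))=F_i^n(t)$. They are positive on $\mathcal K\setminus\{0\}$.

With the *windows* $W_j=[jd,jd+1/n]$, the system is
$$\begin{aligned}\dot x_\infty&=(A_0+\lambda)x_\infty-u_\infty-\textstyle\sum_jv_j,\\ \dot x_j&=(A_0+\lambda)x_j-u_j+v_j,\\ \dot z&=-z/p+M\textstyle\sum_i\phi_i(u_i),\end{aligned}$$
subject to $x_i,u_i\in\mathcal K$, $v_j\in\mathcal K(W_j)$ and $z\ge0$. Let $x$ collect all states and $u$ all controls, and set
$$o=z+\sum_i\phi_i(x_i),\qquad \ell=\big(o^2+\varepsilon_n|x|^2+\varepsilon_n|u|^2\big)^{p/2}.$$
The number $\varepsilon_n>0$ is chosen below.

*Step 2: Assumption 1.* Fix $M<M'<C^{1/p}$. From any feasible state use $v_j=0$ and $u_i=\rho x_i$, which is admissible. Then $\varphi=\sum_i\phi_i(x_i)$ satisfies $\dot\varphi\le(\Lambda-\rho)\varphi$, with $\Lambda$ independent of $\rho$ and of the state. For large $\rho$,
$$\tfrac{d}{dt}(M'\varphi+z)\le\big(M'\Lambda-(M'-M)\rho\big)\varphi-z/p\le-(M'\varphi+z)/p.$$
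Thus $o(t)\le M'e^{-t/p}o(0)$. Along these trajectories $|x|^2+|u|^2$ is at most a constant times $o^2$, and $\ell^\star\ge o^p$. So Assumption 1 holds if $\varepsilon_n$ is small enough.

*Step 3: trajectories are averages of routes.* Let $x^0$ be the state with $x_\infty=\gamma(0)$ and all other blocks zero. Every admissible trajectory from $x^0$ satisfies
$$e^{-t(A_0+\lambda)}\sum_ix_i(t)+\int_0^te^{-s(A_0+\lambda)}\sum_iu_i(s)\,ds=\gamma(0).$$
The linear functional $\gamma(t)\mapsto1-\cos(2\pi t/\Pi)$ is nonnegative on $\mathcal K$ and vanishes there only on the ray through $\gamma(0)$. Applying it shows that $x_i(t)$ and $u_i(t)$ are nonnegative multiples of $e^{\lambda t}\gamma(t)$, for almost all $t$. By the dynamics, so is $v_j(t)$. Call the factors $m_i$, $a_i$ and $b_j$. Then
$$\dot m_\infty=-a_\infty-\sum_jb_j,\qquad\dot m_j=b_j-a_j.$$
A shifted version of the same functional shows that $b_j=0$ on $[0,T]\setminus W_j$. Conversely, all nonnegative solutions of these equations with this property give admissible trajectories.

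Assign the weight $a_i(t)\,dt$ to the route $(i,t)$ and the weight $m_i(T)$ to $(i,T)$. This is a probability distribution on routes. With $\psi_i(t)=e^{\lambda t}F_i^n(t)$ we have
$$o(t)=\sum_im_i(t)\psi_i(t)+M\sum_i\int_0^ta_i(s)\psi_i(s)e^{-(t-s)/p}\,ds.$$
Outside the windows, $o$ is therefore the mean of the *smoothed routes*. These are the functions $h_i^t$ with $w$ replaced by $\psi_\infty$ and $r^jf(\cdot-jd)$ replaced by $\psi_j$.

Now let $\omega_n\ge0$ converge to $h^{p-1}$ almost everywhere along some sequence $n\to\infty$. Let $o_n$ belong to an admissible trajectory from $x^0$ of the $n$-th system. We claim that
$$\liminf_n\int_0^T\omega_no_n\ge\Phi(h),\tag{8}$$
with strict inequality if all the distributions are concentrated on early routes.

To see this, pick a route $(i_n,t_n)$, early in the second case, whose smoothed version has integral at most $\int\omega_no_n$ against $\omega_n$ outside the windows. Pass to a subsequence which attains the lower limit and has $i_n=i$ and $t_n\to t$. By (7) and Fatou's lemma, the lower limit is at least $\Phi(h_i^t)$. Limits of early routes are early, so the claim follows from the hypothesis.

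*Step 4: the optimal profile converges to $h$.* Let $\zeta_n=(x,u)$ be the optimal trajectory from $x^0$, which is unique by strict convexity. Denote its output by $o_n$, its profile by $\nu_n\ge o_n>0$ and its cost by $V^n$.

Consider the trajectory with zero control if $h=h_\infty$. If $h=h_j$ with finite $j$, take $b_j=n$ on $W_j$ and all other controls zero. Its output is uniformly bounded and converges to $h$ almost everywhere. Decreasing $\varepsilon_n$ if necessary, we obtain
$$\limsup_nV^n\le\int_0^Th^p=\Phi(h).\tag{9}$$
By (9) and by (8) with $\omega_n=h^{p-1}$, the integral of
$$(\nu_n^p-o_n^p)+\big(o_n^p-ph^{p-1}o_n+(p-1)h^p\big)$$
has upper limit at most zero. Both terms are nonnegative, and the second vanishes only for $o_n=h$. Along a subsequence, $o_n$ and $\nu_n$ therefore converge to $h$ almost everywhere.

*Step 5: the optimal control vanishes on $[0,d]$.* Suppose that $\theta:=1-m_\infty(d)>0$ for $\zeta_n$. Let $\zeta'$ be the trajectory from $\theta x^0$ which uses only the controls $a_\infty1_{[0,d]}$, $b_0$ and $a_0$ of $\zeta_n$, and let $o'$ be its output. Both $\zeta'$ and $\zeta_n-\zeta'$ satisfy the constraints. So $\zeta_n+\theta\zeta_n-\zeta'$ is admissible from $x^0$, and optimality gives
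$$\theta V^n\ge\int_0^T\nu_n^{p-2}\big(o_no'+\varepsilon_n\zeta_n^\top\zeta'\big)\ge\int_0^T\nu_n^{p-2}o_no'.$$
Here $\zeta_n^\top\zeta'\ge0$, because corresponding blocks are nonnegative multiples of the same vector.

The trajectory $\zeta'/\theta$ starts in $x^0$ and uses only early routes. Also $\nu_n^{p-2}o_n\to h^{p-1}$ almost everywhere. By the strict form of (8) and by (9), $\theta>0$ can occur for only finitely many $n$ in the subsequence. Fix an $n$ with $\theta=0$. Then all controls vanish on $[0,d]$.

*Step 6: iteration.* Apply $e^{dA_0}$ to all blocks $x_i,u_i,v_j$ and shift the indices $j$ cyclically by one. This orthogonal map preserves dynamics, constraints and cost, and it sends $x^0$ to $x(d)/r$. Since the problem is positively homogeneous, the next optimal control again vanishes on $[0,d]$, and so on. Hence the closed loop satisfies $|x(t)|=e^{\lambda t}|x^0|$, and the same growth occurs from every positive multiple of $x^0$. ∎

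To apply the lemma, we use the variable $y=y(t)=e^{-t}-e^{-T}$ and write $\hat q(y)=e^{t/p}q(t)$ for a function $q$. Then $\Phi(q)=\int\hat h^{p-1}\hat q\,dy$. An exit at $y$ replaces $\hat q$ on $[0,y]$ by the constant $M\hat q(y)$. It therefore changes $\Phi(q)$ by
$$M\hat q(y)H(y)-\int_0^y\hat h^{p-1}\hat q,\qquad H(y):=\int_0^y\hat h^{p-1}.\tag{10}$$
Put $\kappa=(M-1)/c$, so that
$$1-p\kappa=1/c,\qquad 1-(p-1)\kappa=M/c.$$
For $\hat h=\hat q=y^{-\kappa}$ the expression (10) vanishes identically. Both examples modify this critical profile.

### B. Long control horizon

Let $d=T-\delta\ge2$. No side profile is needed. Put $y_2=y(\delta)$ and $y_1=y_2/2$. Then
$$\frac{y_1}{y(d)}=\frac{e^d-1}{2(e^\delta-1)}\ge\frac{e^d}{4\delta}>1.$$
For $\eta\in(y(d),y_1)$ define $h=w$ on $[0,T]$ by
$$\hat h(y)=\begin{cases}c^{1/p}\eta^{-\kappa},&0\le y<\eta,\\ y^{-\kappa},&\eta<y<y_1,\\ c^{1/p}y_1^{-\kappa},&y_1<y<y_2,\\ \frac2M\,c^{1/p}y_1^{-\kappa},&y_2<y\le y(0).\end{cases}$$
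For $t\in[0,\delta)$ we have $w(t+d)=rw(t)$, where
$$r^p=2^{-p}M^pe^{-d}(y_1/\eta)^{1-1/c}.$$
So $w$ extends to a main profile, which is continuous at $0$ and at $d$. As $\eta\downarrow y(d)$, the number $r^p$ tends to a limit which is at least $2^{-p-2}M^p\beta>1$. We fix $\eta$ with $r>1$.

Let $E(y)=\int_0^y\hat h^p$. By (10), it remains to show that $M\hat hH>E$ for all $y>0$, for both one sided values at each jump. Where $\hat h$ is constant, $M\hat hH-E$ increases strictly. This settles the first piece.

On the second piece $E=cy^{1/c}$. Bernoulli's inequality gives $c^{1/p}<M$, and therefore
$$H=c^{1-1/p}\eta^{M/c}+\tfrac cM\big(y^{M/c}-\eta^{M/c}\big)>\tfrac cM\,y^{M/c}.$$
So $M\hat hH>E$ there. At $y_1$ the function $\hat h$ jumps upwards, which settles the third piece.

Finally, $E(y_2)=2cy_1^{1/c}$ and $H(y_2)>c^{1-1/p}y_1^{M/c}$. Hence the inequality holds at the left end of the fourth piece, and thus on all of it. Lemma 10 proves the second case of Proposition 6.

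### C. Short control horizon

Let $d=\delta$. In this example the controller always intends to leave the main profile at the next update and never does. Put
$$g(s)=(e^s-1)^{1/c},\qquad k(s)=g'(s)^{1/p}=c^{-1/p}e^{s/p}(e^s-1)^{-\kappa}.$$
Direct differentiation gives
$$g\le cg',\qquad\frac{k'}{k}=\frac1p-\frac{\kappa}{1-e^{-s}}\le\frac1{pc}.\tag{11}$$
In particular $k'/k$ increases, so $k$ is log-convex.

For a number $r>1$ chosen below, let $k_j(t)=r^jk(T+j\delta-t)$. Define $w=k_j$ on $((j-1)\delta,j\delta)$ for $j\in\mathbb Z$, and
$$f(t)=\begin{cases}k_0(t),&0\le t\le T-\delta,\\ Mk(\delta)e^{-(t-T+\delta)/p},&T-\delta<t\le T.\end{cases}$$
We take $h=h_1$, which equals $k_1$ on $(0,T]$.

For $j\ge0$ and $t\in[0,T]$ with $t\ge(j-1)\delta$, consider the function which follows $w$ until $(j-1)\delta$, then follows $k_j$, and exits from $k_j$ at time $t$. Let $\Phi_j(t)$ be its value under $\Phi$, where $t=T$ means no exit. The routes $(0,t)$ with $t>T-\delta$ dominate $f$ pointwise, and $\Phi(f)=\Phi_0(T-\delta)$. Every other route with exit time $t$ has the value $\Phi_j(t)$ for some $j$, and $t\le T-\delta$ if $j=0$.

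Since $\Phi(h)=\Phi_1(T)$, the hypothesis of Lemma 10 follows from three facts:

- (a) each $\Phi_j$ is strictly decreasing;
- (b) $\Phi_0(T-\delta)>\Phi_1(T)$;
- (c) $\Phi_{j+1}(T)\ge\Phi_j(T)$ for $j\ge1$ with $j\delta<T$.

*Proof of (a).* Each $\hat k_j$ is a multiple of $(y+\eta_j)^{-\kappa}$, where $\eta_j=e^{-T}(1-e^{-j\delta})\ge0$. So $\hat k_j'\ge-\kappa\hat k_j/y$. Moreover $y^\kappa\hat h$ increases strictly, which gives $H(y)<\frac cM\,y\,\hat h(y)^{p-1}$. The derivative of (10) with respect to $y$, for $q=k_j$, is therefore
$$(M-1)\hat h^{p-1}\hat k_j+M\hat k_j'H>(M-1-c\kappa)\,\hat h^{p-1}\hat k_j=0.$$
As $\kappa<1$, the expression (10) tends to zero for $y\to0$, also for $j=0$. This proves (a).

*Reduction of (b) and (c).* Let $\omega(s)=k(s+\delta)^{p-1}$, and define
$$I=\int_0^Tk(s+\delta)^p\,ds=g(T+\delta)-g(\delta),\qquad I_f=\int_0^T\omega(s)f(T-s)\,ds,$$
$$\Gamma(\sigma)=\frac{\int_0^{T-\sigma}\omega(s)k(s+\sigma+\delta)\,ds}{\int_0^{T-\sigma}\omega(s)k(s+\sigma)\,ds},\qquad0\le\sigma<T.$$
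These quantities do not depend on $r$. Fact (b) means $r<I_f/I$, and fact (c) means $r\ge1/\Gamma(j\delta)$. The inequality $\Phi_0(T)<\Phi_0(T-\delta)$ from (a) says that $1/\Gamma(0)<I_f/I$. A suitable $r>1$ therefore exists once we show that $\Gamma(\sigma)\ge\Gamma(0)$ and $I_f>I$.

*Proof that $\Gamma(\sigma)\ge\Gamma(0)$.* By log-convexity, $\varrho(s)=k(s+\delta)/k(s)$ increases. The number $\Gamma(\sigma)$ is the mean of $\varrho(s+\sigma)$ under the density proportional to $\omega(s)k(s+\sigma)$ on $[0,T-\sigma]$. Since $k(s+\sigma)/k(s)$ also increases, Chebyshev's integral inequality shows that this mean does not grow when the density is replaced by the one proportional to $\omega k$.

Let $P(s)=\int_0^s\omega k$. By Hölder's inequality and (11),
$$P(s)\le g(s+\delta)^{1-1/p}g(s)^{1/p}\le cP'(s),\qquad P''\le P'/c.$$
Hence $PP''\le(P')^2$, so $P$ is log-concave. It follows that
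$$\frac{P(a-\sigma)}{P(T-\sigma)}\le\frac{P(a)}{P(T)}\qquad\text{for }\sigma\le a\le T.$$
The left hand side is the distribution function of $s+\sigma$ under the new density. The right hand side is the distribution function under which $\Gamma(0)$ is the mean of $\varrho$. As $\varrho$ increases, $\Gamma(\sigma)\ge\Gamma(0)$.

*Proof that $I_f>I$.* By (11), $k(s)\ge e^{-\delta/(pc)}k(s+\delta)$ and $k(s+\delta)\le e^{s/p}k(\delta)$. With $\Delta=g(2\delta)-g(\delta)$ this gives
$$I_f\ge e^{-\delta/(pc)}\big(g(T+\delta)-g(2\delta)\big)+Me^{-\delta/p}\Delta.$$
Since $\delta\le1$, we obtain
$$I_f-I\ge\frac{M-1}{e}\,\Delta-\frac\delta p\,\Delta-\frac{\delta}{pc}\big(g(T+\delta)-g(2\delta)\big).$$
From $g(2\delta)/g(\delta)=(1+e^\delta)^{1/c}$ we get $g(\delta)\ln2\le c\Delta\le2g(2\delta)$. Moreover,
$$\frac{g(T+\delta)}{g(\delta)}\le e^{T/c}(1-e^{-\delta})^{-1/c}\le\frac{2}{\delta\beta}.$$
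Using $p(M-1)=c-1$ and $(\ln2)/e>1/4$, we arrive at
$$pc\,(I_f-I)\ge\frac{c-1}4\,g(\delta)-2\delta g(T+\delta)\ge\Big(\frac{c-1}4-\frac4\beta\Big)g(\delta)>0.$$
Lemma 10 now proves the first case of Proposition 6. ∎

## VI. Conclusions

For linear systems with convex constraints and a running cost which is the $p$-th power of a norm, the stabilizing horizon is governed by $c=1+p(C^{1/p}-1)$ in place of the overshoot $C$. For $C\ge2$ and $\mu\delta\le1$, our upper and lower bounds differ by $O(c/\mu)$. They also show that, for large overshoot, control horizons close to $T$ are more demanding than short ones.

The upper bounds apply in particular to polyhedral constraints and to unconstrained problems. The lower bounds use nonpolyhedral cones and no bound on the dimension, so we do not claim sharpness for those subclasses or for a fixed dimension. The exact $O(c/\mu)$ term is not determined.
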